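\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fb}{\mathfrak{b}}
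\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fy}{\mathfrak{y}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\spro}{\langle}{\rangle}

\title{Essential convergence of normalized stochastic gradient descent in the training of deep ReLU networks with generic Lipschitz targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General convergence theorems for the training of deep ReLU networks usually assume that the parameters stay bounded and that the target function is piecewise polynomial or otherwise definable. We prove a convergence theorem without either assumption for the normalized gradient descent method of Eberle, Jentzen, Riekert, and Weiss and for its stochastic version. The depth, the widths, the input dimension, and the normalized initial value are arbitrary. We assume bounded labels and a piecewise polynomial input density which is bounded away from zero on its polyhedral support. The learning rates may be of order $n^{-\alpha}$ for any $\alpha\in[\alpha_0,1]$, where $\alpha_0<1$ depends on the architecture and the density. The target is any Lipschitz function plus Lebesgue almost any polynomial of a sufficiently high fixed degree. We show that, almost surely, the risk converges and the realization functions converge in $L^r$, $1\le r<2$, outside a sparse set of iterations, even if the parameters are unbounded. In particular, their time averages converge. The limit belongs to a deterministic countable set and is determined by the limiting risk. On bounded runs no iterations have to be omitted and the convergence is uniform on the support of the input distribution.
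\end{abstract}

\tableofcontents

\section{Introduction}

An artificial neural network (ANN) with the rectified linear unit (ReLU) activation assigns to a parameter vector $\theta$ a continuous piecewise affine function $\cN^\theta$, its realization. Training aims to reduce the risk
\begin{equation}
\textstyle \cL(\theta)=\int\abs{\cN^\theta(x)-f(x)}^2\,\mu(\d x),
\end{equation}
where $\mu$ is the input distribution and $f$ is the target function. The basic method is stochastic gradient descent (SGD), and one of the basic questions is whether the functions which it produces settle down.

For general deep architectures the known answers rest on two hypotheses. The first is that the parameters remain bounded. This is a hypothesis on the outcome of the training, and it can fail even for the gradient flow (GF); see \cite{GJL} and, for smooth activations, \cite{KGDJ}. The second is that the risk is analytic or definable in an o-minimal structure, which supplies a {\L}ojasiewicz inequality or a Sard theorem. It is not available for general Lipschitz targets.

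With a view to boundedness and to the missing smoothness of the risk, Eberle, Jentzen, Riekert, \& Weiss~\cite{EJRW} proposed to train on the manifold $\cM$ on which the incoming parameters of every hidden neuron have norm one. They defined a normalized GF and a normalized gradient descent (GD) method for all architectures. They proved that the flow is bounded for Lipschitz targets when there is one input and one hidden neuron. They did not analyze the convergence of the time-discrete method.

In this article we show that their normalization leads to a convergence theorem at every depth, and that boundedness is not needed for it. Suppose that the labels are bounded and that $\mu$ has a piecewise polynomial density which is bounded away from zero on its polyhedral support. The uniform distribution on a cube is an example. Theorem~\ref{thm:main} provides $\alpha_0<1$, depending only on the architecture and on $\mu$, such that normalized SGD $(\Theta_n)$ with learning rates $\gamma_n=\gamma_0(n+1)^{-\alpha}$, $\alpha\in[\alpha_0,1)$, almost surely has the following properties for every initial value in $\cM$.
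\begin{enumerate}
\item For every bounded measurable target the risk $\cL(\Theta_n)$ converges.
\item Let $f=f_0+q$, where $f_0$ is any Lipschitz function and $q$ lies outside a Lebesgue null set, depending on $f_0$, in a fixed finite-dimensional space of polynomials. Then there are a piecewise affine function $u$ and a set $E\subseteq\N$ with $\sum_{n\in E}1/n<\infty$ such that for all $r\in[1,2)$
\begin{equation}\label{eq:intro}
\lim_{n\to\infty,\ n\notin E}\norm{\cN^{\Theta_n}-u}_{L^r(\mu)}=0
\quad\text{and}\quad
\lim_{n\to\infty}\frac1n\sum_{j=1}^{n}\norm{\cN^{\Theta_j}-u}_{L^r(\mu)}=0.
\end{equation}
Only countably many limits $u$ are possible, and two runs with the same limiting risk have the same limit.
\item For the targets in (ii), the realizations along a bounded run converge uniformly on $\supp\mu$, without an exceptional set, to the realization of a generalized critical point.
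\end{enumerate}
We call the first property in \eqref{eq:intro} \emph{essential convergence}. The case $\alpha=1$ is covered with logarithmic weights. The results include the deterministic GD method and the GF of \cite{EJRW}.

On unbounded runs we do not know whether the set $E$ can be removed or whether $r=2$ is allowed. The exponent $\alpha_0$ is not explicit, and we do not assert that the limit minimizes the risk.

We next compare this with earlier work. For piecewise polynomial data, non-divergent GF trajectories converge; see \cite{EJRW2} for shallow and \cite{JR} for deep ANNs. Convergence of the risk of SGD for deep ReLU ANNs with constant targets is proved in \cite{HJPRS}. For definable objectives and bounded iterates, Davis et al.~\cite{DDKL} and Bolte, Le, \& Pauwels~\cite{BLP} show that the objective values converge and that accumulation points are critical. Convergence of bounded iterates is established by Dereich \& Kassing~\cite{DK} for smooth objectives with a {\L}ojasiewicz inequality, and by Lai \& Song~\cite{LS} for the deterministic subgradient method with steps of order $1/n$ in polynomially bounded structures. Do, Jentzen, \& Kuckuck~\cite{DJK} prove directional convergence of possibly unbounded GF trajectories of definable $C^1$-functions, and non-oscillation of gradient trajectories of analytic and definable functions is the subject of \cite{NO1,NO2}. Where they apply, these last results give much finer information than ours. They concern exact flows of analytic or definable functions, whereas we treat a time-discrete stochastic method and a risk which need be neither differentiable nor definable.

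The proof has three parts. First, the normalization keeps all hidden features uniformly bounded. The output layer therefore performs a least mean squares iteration, and a classical inequality for that iteration (cf.\ \cite{CLW}) gives $\abs{\Theta_n}^2=O(\sum_{j<n}\gamma_j)$ on every run and at every depth.

Second, we prove an energy inequality whose errors are polynomially small and hence survive this growth. It rests on the projection formula of \cite{BDLS,BP}. The idea of following the iterates through nested neighbourhoods of strata comes from \cite{LS} and from Chzhen \& Schechtman~\cite{CS}. We stratify the realization map instead of the risk, so the target may be any bounded measurable function.

Third, we describe realizations by the vertices and weights of a triangulation. These coordinates stay bounded when the risk does, and in them the risk has a continuous gradient for every Lipschitz target. We show that, for generic targets, each critical value, including those at infinity, belongs to only one limit function. This step builds on the asymptotic Sard theorem of Kurdyka, Orro, \& Simon~\cite{KOS}, on the description of isotropic sets by conormal bundles in \cite[Chapter~VIII]{KS}, and on generic linear perturbations as in \cite{DIL}. The study of critical points in function space follows \cite{TKB}, and our notion of genericity is modelled on \cite{HSY}.

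Section~\ref{sec:sgd} introduces the algorithm and proves the a priori bound. Section~\ref{sec:geometry} constructs the coordinates and the stratification, and Section~\ref{sec:descent} contains the energy inequality. In Section~\ref{sec:main} we analyze critical points at infinity and prove the main theorem.

\section{Normalized SGD in the training of deep ReLU ANNs}\label{sec:sgd}

In this section we describe the algorithm and show that it follows the normalized GF equation with polynomial accuracy. We write $\abs{\cdot}$ for Euclidean and Frobenius norms and $\norm{\cdot}$ for the norm of $L^2(\mu)$. The letter $C$ denotes constants which may change from line to line.

\subsection{Mathematical description of the training process}

The choice $\kappa=1$ below gives the centered realizations of \cite{EJRW}, and $\kappa=0$ gives the usual ones. We regard $\kappa$ as part of the architecture.

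\begin{setting}\label{set:ann}
Let $L\ge2$, $\ell_0,\dots,\ell_L\in\N$, $d=\ell_0$, $\fd=\sum_{k=1}^L\ell_k(\ell_{k-1}+1)$, $\kappa\in\{0,1\}$, and $K=[a,b]^d$. Let $K_1,\dots,K_J\subseteq K$ be compact convex $d$-dimensional polytopes with disjoint interiors, let $\fp_j$ be a polynomial which is strictly positive on $K_j$, and assume that $\mu(\d x)=\sum_j\fp_j(x)\mathbf 1_{K_j}(x)\,\d x$ is a probability measure. Let $f\colon K\to\R^{\ell_L}$ be bounded and measurable.

Identify $\theta\in\R^\fd$ with weight matrices and bias vectors $(\fw^k,\fb^k)_{k=1}^L$. Put $h^\theta_0(x)=x$ and $h_k^\theta=\max\{\fw^kh^\theta_{k-1}+\fb^k,0\}$, componentwise, for $1\le k<L$, and put
\begin{equation}\label{eq:real}
\textstyle\cN^\theta(x)=\fb^L+\fw^L\bigl(h^\theta_{L-1}(x)-\kappa\int h^\theta_{L-1}\,\d\mu\bigr),\qquad \cL(\theta)=\norm{\cN^\theta-f}^2.
\end{equation}
Let $J^\theta(x)\in\R^{\ell_L\times\fd}$ be obtained by differentiating $\cN^\theta(x)$ formally with respect to $\theta$, also under the integral sign, with $\mathbf 1_{(0,\infty)}$ as the derivative of the ReLU function.

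Let $\Lambda$ be the set of hidden neurons, let $V_i^\theta$ consist of the incoming weights and the bias of $i\in\Lambda$, and let
\[
\cM=\{\theta\in\R^\fd\colon\abs{V_i^\theta}=1\text{ for all }i\in\Lambda\},\qquad D=\dim\cM.
\]
Let $\phi$ divide each nonzero $V_i^\theta$ by its norm and leave the output layer unchanged. For $\theta\in\cM$ let $\Pi_\theta$ be the orthogonal projection onto $T_\theta\cM$ and put
\[
\textstyle\cG(\theta)=2\int (J^\theta)^\top(\cN^\theta-f)\,\d\mu,\qquad G(\theta)=\Pi_\theta\cG(\theta).
\]
For $\rho>0$ let $\partial_\rho(\theta)$ be the closed convex hull of $\{G(\vartheta)\colon\vartheta\in\cM,\ \abs{\vartheta-\theta}\le\rho\}$.
\end{setting}

A point $\theta\in\cM$ is a \emph{generalized critical point} if $0\in\partial_\rho(\theta)$ for all $\rho>0$.

For $R\ge1$ consider the convex set $\Omega_R=\{\theta\colon\abs\theta\le R,\ \max_i\abs{V_i^\theta}\le2\}$. On this set the hidden features are bounded and Lipschitz in $\theta$, with constants independent of $R$ and $x\in K$. Hence $\cN^\theta(x)$, $J^\theta(x)$, and the Lipschitz constant of $\theta\mapsto\cN^\theta(x)$ are at most $CR$ there. We fix $C_0\ge1$ such that
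\begin{equation}\label{eq:bounds}
\abs{\cG}\le C_0R^2\text{ on }\Omega_R\qquad\text{and}\qquad\cL\text{ is $C_0R^2$-Lipschitz on }\Omega_R.
\end{equation}

\begin{setting}\label{set:sgd}
Assume Setting~\ref{set:ann}. Let $(X,Y)$ be a random vector with $X\sim\mu$, $\E[Y|X]=f(X)$, and $\abs Y\le\fy<\infty$. Let $(\cF_n)_{n\ge0}$ be a filtration. Let $\mu_n$ be an $\cF_{n+1}$-measurable random probability measure on $K\times\{\abs y\le\fy\}$ whose conditional mean given $\cF_n$ is the law of $(X,Y)$. Let $\gamma_n>0$ and $t_n=\sum_{j<n}\gamma_j$. Let $\Theta_0$ be $\cF_0$-measurable with values in $\cM$, and let
\begin{equation}\label{eq:sgd}
\Theta_{n+1}=\phi(\Theta_n-\gamma_nG_n),\qquad
G_n=2\,\Pi_{\Theta_n}\!\int J^{\Theta_n}(x)^\top(\cN^{\Theta_n}(x)-y)\,\mu_n(\d x,\d y).
\end{equation}
\end{setting}

Empirical measures of fresh samples give SGD with arbitrary batch sizes. If $\mu_n$ is the law of $(X,Y)$, we obtain normalized GD. In all cases $\E[G_n|\cF_n]=G(\Theta_n)$. Since $G_n$ is tangent to $\cM$, the hidden blocks of $\Theta_n-\gamma_nG_n$ have norms $(1+\gamma_n^2\abs{V_i^{G_n}}^2)^{1/2}$. Therefore $\Theta_{n+1}\in\cM$ and
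\begin{equation}\label{eq:retraction}
\abs{\Theta_{n+1}-\Theta_n+\gamma_nG_n}\le\gamma_n^2\abs{G_n}^2,\qquad\abs{G_n}\le C(1+\abs{\Theta_n}^2).
\end{equation}

\subsection{A priori bounds and approximate gradient flows}

The next lemma is where the normalization is decisive.

\begin{lemma}[Growth of the parameters]\label{lem:growth}
Assume Setting~\ref{set:sgd} and $\gamma_n\to0$. For every $R$ there is a deterministic $C$ such that $\abs{\Theta_n}^2\le C(1+t_n)$ for all $n$ on the event $\{\abs{\Theta_0}\le R\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Only the output parameters $W_n=(\fw^L,\fb^L)$ of $\Theta_n$ have to be estimated. We have $\cN^{\Theta_n}=W_nH_n$ with a feature map $H_n$ that satisfies $\abs{H_n}\le\Gamma$ on $K$. The constant $\Gamma$ is deterministic because $\Theta_n\in\cM$. With $e_n(x,y)=W_nH_n(x)-y$, the output part of \eqref{eq:sgd} reads $W_{n+1}=W_n-2\gamma_n\int e_nH_n^\top\,\d\mu_n$. Since $2\spro{W_nH_n,e_n}\ge\abs{e_n}^2-\abs y^2$, it follows that
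\[
\textstyle\abs{W_{n+1}}^2\le\abs{W_n}^2+2\gamma_n\fy^2-2\gamma_n(1-2\gamma_n\Gamma^2)\int\abs{e_n}^2\,\d\mu_n.
\]
The last term can be dropped for all but finitely many $n$. For the remaining steps we use $\abs{W_{n+1}}\le(1+2\gamma_n\Gamma^2)\abs{W_n}+2\gamma_n\Gamma\fy$.
\end{proof}

\begin{definition}\label{def:approx}
Let $\beta\ge1$. A measurable path $\theta\colon[0,\infty)\to\cM$ is a \emph{$\beta$-approximate GF} if $\sup_t\abs{\theta_t}^2/(1+t)<\infty$ and if, for all sufficiently large $m\in\N$,
\begin{equation}\label{eq:approx}
\textstyle\sup_{m\le s\le t\le m+1}\abs[\big]{\theta_t-\theta_s+\int_s^tG(\theta_\tau)\,\d\tau}\le m^{-\beta}.
\end{equation}
\end{definition}

Every solution in $\cM$ of the normalized GF equation $\theta_t=\theta_0-\int_0^tG(\theta_s)\,\d s$ has this property for all $\beta$. Indeed, the squared norm of its output layer has the derivative $-4\spro{\cN^{\theta_t},\cN^{\theta_t}-f}\le\norm f^2$ almost everywhere.

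\begin{lemma}[SGD is an approximate GF]\label{lem:approx}
Assume Setting~\ref{set:sgd}, let $\beta\ge1$, and assume $t_n\to\infty$ and $\sup_n\gamma_nt_{n+1}^{2\beta+4}<\infty$. Then the path given by $\theta_t=\Theta_n$ for $t\in[t_n,t_{n+1})$ is almost surely a $\beta$-approximate GF.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
By restricting to events in $\cF_0$ we may assume that $\Theta_0$ is bounded. Lemma~\ref{lem:growth} gives the growth condition. Consider the indices $n$ for which $[t_n,t_{n+1})$ meets $[m,m+1]$. For large $m$ they satisfy $\gamma_n\le Cm^{-2\beta-4}$, $\sum\gamma_n\le2$, and $\abs{G_n}+\abs{G(\Theta_n)}\le Cm$.

By \eqref{eq:retraction}, the left side of \eqref{eq:approx} is thus at most $Cm^{-2\beta-2}+2M_m$, where $M_m$ is the largest norm of a partial sum of the martingale differences $\gamma_n(G_n-G(\Theta_n))$ over these indices. Doob's inequality gives $\E[M_m^2]\le Cm^{-2\beta-2}$. Hence the event $\{M_m>m^{-\beta}/4\}$ has probability at most $Cm^{-2}$, and the Borel--Cantelli lemma applies.
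\end{proof}

\section{Semialgebraic structure of the realization map}\label{sec:geometry}

Throughout this section we assume Setting~\ref{set:ann}. The coordinates and the stratification constructed here depend on the architecture and on $\mu$, but not on $f$.

\subsection{Tools from semialgebraic geometry}

We use quantifier elimination, semialgebraic choice, $C^2$ cell decomposition, and the basic facts on dimension; see \cite{BCR,vdD}. We also use the following three facts.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} A positive semialgebraic function of $\eps\in(0,1)$ exceeds $\eps^A$ for some $A$ and all small $\eps$.
\item\label{S2} (Puiseux's theorem with parameters \cite{Paw}.) For every semialgebraic map $u\colon(0,1)^2\to\R^n$ there are an open interval $I$, integers $N\ge1$ and $j\ge0$, and an analytic map $U$ on some $I\times(-\tau_0,\tau_0)$ such that $u(s,\tau^N)=\tau^{-j}U(s,\tau)$ for $s\in I$ and $0<\tau<\tau_0$. If $j>0$, one can arrange that $U(s,0)\ne0$ on $I$.
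\item\label{S3} Consider a fixed number of affine functions on $\R^d$ whose coefficients are semialgebraic in a parameter. The cells into which the nonconstant ones cut $K_1,\dots,K_J$ can be triangulated by a bounded number of simplices, and by semialgebraic choice the vertices can be taken semialgebraic in the parameter. Consequently, if an integrand is on each cell a polynomial of bounded degree with semialgebraic coefficients, then its $\mu$-integral is semialgebraic in the parameter (cf.\ \cite{JR}).
\end{enumerate}

For an activation pattern $\sigma\in\{0,1\}^\Lambda$, replace the ReLU function at each neuron $i$ by multiplication with $\sigma_i$. The preactivation of neuron $i$ then becomes a polynomial $\pi_i^\sigma(\theta,x)$ which is affine in $x$. On each open cell cut out by the functions $\pi_i^\sigma(\theta,\cdot)$, the true activation pattern is constant, so $\cN^\theta$ and $J^\theta$ are affine there. Thus \ref{S3} applies to polynomial expressions in $\cN^\theta$, $J^\theta$, $\cN^\vartheta$, and $J^\vartheta$.

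\subsection{Simplicial coordinates for realization functions}

The next lemma provides coordinates which remain bounded as long as the risk does. Let $\cP_n$ be the space of $\R^{\ell_L}$-valued polynomials on $\R^d$ of degree at most $n$.

\begin{lemma}[Simplicial coordinates]\label{lem:coord}
There are $\fz,\fn\in\N$, a semialgebraic map $Z\colon\cM\to\R^\fz$, and piecewise affine, possibly discontinuous functions $u^z\in L^2(\mu)$, $z\in\cZ=\overline{Z(\cM)}$, with the following properties. Here $Q$ denotes the first coordinate on $\R^\fz$.
\begin{enumerate}
\item\label{c1} For $\theta\in\cM$ we have $u^{Z(\theta)}=\cN^\theta$ and $Q(Z(\theta))=\norm{\cN^\theta}^2$. The sets $\{z\in\cZ\colon Q(z)\le R\}$ are compact, and $z\mapsto u^z$ is continuous into $L^r(\mu)$ for $1\le r<2$.
\item\label{c2} For every locally Lipschitz $\psi\colon\R^d\to\R^{\ell_L}$ there is $\Phi_\psi\colon\R^\fz\to\R$, linear in $\psi$, with $\Phi_\psi(z)=\spro{u^z,\psi}$ on $\cZ$. It is differentiable at every point of $\cZ$, its gradient is continuous on $\cZ$, and it is a polynomial if $\psi$ is.
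\item\label{c3} There is a finite semialgebraic partition of $\cZ$ such that $\Phi_\psi\circ\zeta$ has a locally Lipschitz derivative whenever $\zeta$ is a $C^2$-map with values in one of the parts.
\item\label{c4} If $z,z'\in\cZ$ and $u^z-u^{z'}$ is orthogonal to $\cP_\fn$ in $L^2(\mu)$, then $u^z=u^{z'}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
By \ref{S3}, choose semialgebraically in $\theta$ a triangulation of each $K_j$ on whose simplices $\cN^\theta$ is affine. Add degenerate simplices so that each $K_j$ has a fixed number of them. For a simplex with vertices $v=(v_0,\dots,v_d)$ define the weights $w_i=\vol(v)\,\cN^\theta(v_i)$. Let $Z(\theta)$ consist of $\norm{\cN^\theta}^2$ and of all vertices and weights.

All norms on the affine functions on the standard simplex are equivalent, and $\min_{K_j}\fp_j>0$. Therefore
\begin{equation}\label{eq:weights}
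\abs{w_i}^2\le C\,Q\,\vol(v)
\end{equation}
on $Z(\cM)$, and hence on $\cZ$. In particular, degenerate simplices have zero weights, and the sublevel sets of $Q$ in $\cZ$ are compact.

For $z\in\cZ$ the nondegenerate simplices still have disjoint interiors. On each of them let $u^z$ be the affine function with vertex values $w_i/\vol(v)$, and let $u^z=0$ elsewhere. Along a convergent sequence in $\cZ$, the contribution of a simplex with nondegenerate limit converges boundedly almost everywhere. By \eqref{eq:weights}, the contribution of a simplex with degenerate limit has $L^r$-norm at most $C\vol(v)^{1/r-1/2}$, which tends to zero. This proves \ref{c1}.

For a simplex belonging to $K_j$ put $\tilde\psi=\fp_j\psi$ and
\[
\textstyle I_i(v)=\int_\Delta\lambda_i\,\tilde\psi\bigl(\sum_{k}\lambda_kv_k\bigr)\,\d\lambda,
\]
where $\d\lambda$ is the uniform distribution on the standard simplex $\Delta$. Let $\Phi_\psi$ be the sum of the terms $\spro{w_i,I_i(v)}$ over all simplices and all $i$. Then $\Phi_\psi(z)=\spro{u^z,\psi}$ on $\cZ$, and $\Phi_\psi$ is a polynomial if $\psi$ is.

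Each $I_i$ is locally Lipschitz. If $v$ is nondegenerate, Rademacher's theorem and dominated convergence give
\[
\textstyle\partial_{v_l}I_i(v)=\int_\Delta\lambda_i\lambda_l\,\partial_\lambda\bigl[\tilde\psi\bigl(\sum_k\lambda_kv_k\bigr)\bigr]\,\d\lambda\;(v_1-v_0,\dots,v_d-v_0)^{-1},
\]
where $\lambda_1,\dots,\lambda_d$ serve as coordinates on $\Delta$. Integration by parts turns the integral into integrals of $\tilde\psi(\sum_k\lambda_kv_k)$ against fixed polynomials over $\Delta$ and its facets. So $I_i$ has a locally Lipschitz derivative on the set of nondegenerate $v$. Partitioning $\cZ$ according to which simplices are degenerate yields \ref{c3}.

At a point with $w_i=0$, the term $\spro{w_i,I_i(v)}$ is differentiable with derivative $\spro{\d w_i,I_i(v)}$. At nearby points with nondegenerate $v$, the additional term $\spro{w_i,\d I_i(v)}$ is $O(\abs{w_i})$. Together with \eqref{eq:weights} this proves \ref{c2}.

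For \ref{c4}, let $h$ be a component of $u^z-u^{z'}$ multiplied by the density of $\mu$. It is a sum of a bounded number of polynomials of bounded degree, each restricted to a simplex. For a unit vector $\omega$, the image of $h\,\d x$ under $x\mapsto\spro{\omega,x}$ has a density $h_\omega$ which is a polynomial of bounded degree between consecutive projected vertices. Hence $h_\omega$ has at most $\fn$ sign changes, with $\fn$ independent of $z$, $z'$, and $\omega$. There is thus a nonzero polynomial $p$ of degree at most $\fn$ with $ph_\omega\ge0$. Orthogonality gives $\int ph_\omega=0$, and so $h_\omega=0$. The Fourier transform of $h$ therefore vanishes on every line through the origin, and $h=0$.
\end{proof}

\subsection{A stratification which is independent of the target function}

The field $G$ is in general discontinuous. We now show that its components along suitable strata are continuous, with a polynomial modulus. We use the convention $\dist(\cdot,\varnothing)=\infty$.

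\begin{lemma}[Quantitative projection formula]\label{lem:strat}
There are $A\ge4$ and closed semialgebraic sets $\cM=\cM_D\supseteq\dots\supseteq\cM_0\supseteq\cM_{-1}=\varnothing$, all independent of $f$, with the following properties.
\begin{enumerate}
\item Each $S_k=\cM_k\setminus\cM_{k-1}$ is empty or a $k$-dimensional $C^2$-submanifold on which $Z$ and $\cL$ are $C^1$. If $P_\vartheta$ is the orthogonal projection onto $T_\vartheta S_k$, then the gradient of $\cL|_{S_k}$ at $\vartheta$ is
\[
g(\vartheta)=P_\vartheta G(\vartheta).
\]
\item Let $\eps>0$ be sufficiently small, depending on $f$. Let $\vartheta\in\cM_k$ satisfy $\abs\vartheta\le1/\eps$ and $\dist(\vartheta,\cM_{k-1})\ge\eps$. Then every $\theta\in\cM$ with $\abs{\theta-\vartheta}\le\eps^A$ satisfies
\begin{equation}\label{eq:tangent}
\abs{P_\vartheta G(\theta)-g(\vartheta)}\le\eps.
\end{equation}
If in addition $\theta\in\cM_k$, then
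\begin{equation}\label{eq:taylor}
\abs{(1-P_\vartheta)(\theta-\vartheta)}+\abs{\cL(\theta)-\cL(\vartheta)-\spro{g(\vartheta),\theta-\vartheta}}\le\eps\abs{\theta-\vartheta}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:strat}]
\emph{Step 1: Construction.} Suppose that $\cM_k$ is given and has dimension at most $k$. Let $S$ be the set of points near which $\cM_k$ is a $k$-dimensional $C^2$-submanifold on which $Z$ is $C^1$. Then $\cM_k\setminus S$ is closed and has dimension less than $k$.

The relative boundaries in $S\times\R^d$ of the zero sets of the $\pi_i^\sigma$ form a semialgebraic set of dimension less than $k+d$. The points of $S$ over which this set has a $d$-dimensional fibre therefore form a set of dimension less than $k$. Let $\cM_{k-1}$ be the union of its closure and $\cM_k\setminus S$. For every $\vartheta\in S_k$ and $\mu$-almost every $x$ we then have:
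\begin{equation}\label{eq:alternative}
\text{each $\pi_i^\sigma(\cdot,x)$ is nonzero at $\vartheta$ or vanishes near $\vartheta$ on $S_k$.}
\end{equation}

\emph{Step 2: Continuity along the strata.} Fix $\vartheta$ and $x$ as in \eqref{eq:alternative}. Let $\sigma$ be a pattern which is the true activation pattern at $(\theta,x)$ for parameters $\theta$ arbitrarily close to $\vartheta$. We claim that, near $\vartheta$ on $S_k$, the network with the fixed pattern $\sigma$ and the true network have the same value at every neuron.

Suppose that this holds in the layers before neuron $i$, so that $\pi_i^\sigma(\cdot,x)$ is the true preactivation there. If it is nonzero at $\vartheta$, continuity forces $\sigma_i$ to be the indicator of its positivity. Otherwise it vanishes near $\vartheta$ on $S_k$. In both cases $\sigma_i\pi_i^\sigma=\max\{\pi_i^\sigma,0\}$ near $\vartheta$ on $S_k$, and the claim follows by induction.

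Let first $\kappa=0$. Then $J^\theta(x)$ is the derivative of the polynomial network belonging to the pattern at $(\theta,x)$. By the claim, all polynomial networks which occur near $\vartheta$ have the same derivative along $S_k$ at $\vartheta$, namely that of $\theta\mapsto\cN^\theta(x)$. Dominated convergence shows that $J^\vartheta P_\vartheta$ gives the directional derivatives of $S_k\ni\theta\mapsto\cN^\theta\in L^2(\mu)$ and that
\begin{equation}\label{eq:Jcont}
\norm{(J^\theta-J^\vartheta)P_\vartheta}\to0\qquad\text{as }\theta\to\vartheta.
\end{equation}
Since $P$ is continuous on $S_k$ and $J$ is locally bounded, the realization map is $C^1$ on $S_k$. The same holds for $\kappa=1$, because the centered realization is a bounded linear function of the uncentered one and of $\fb^L$. In view of $P_\vartheta\Pi_\vartheta=P_\vartheta$, this proves (i).

\emph{Step 3: The polynomial modulus.} For $\vartheta\in S_k$ and $\theta\in\cM$ put
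\[
\omega(\vartheta,\theta)=\norm{(J^\theta-J^\vartheta)P_\vartheta}+\frac{\abs{(1-P_\vartheta)(\theta-\vartheta)}+\norm{\cN^\theta-\cN^\vartheta-J^\vartheta P_\vartheta(\theta-\vartheta)}}{\abs{\theta-\vartheta}},
\]
where the fraction is included only if $\theta\in\cM_k\setminus\{\vartheta\}$. This function is semialgebraic by \ref{S3}. By \eqref{eq:Jcont} and the $C^1$-property, it tends to zero when both arguments tend to the same point of $S_k$.

The points $\vartheta$ admitted in (ii) form a compact subset of $S_k$. Hence there is $\rho\in(0,1]$ such that $\omega(\vartheta,\theta)\le\eps^3$ for all these $\vartheta$ and all $\theta$ with $\abs{\theta-\vartheta}\le\rho$. The supremum of such $\rho$ is semialgebraic in $\eps$. By \ref{S1} we may take $\rho=\eps^A$ for small $\eps$, with $A\ge4$ independent of $k$ and $f$.

Now let $\vartheta$ and $\theta$ be as in (ii), and let a star denote the $L^2(\mu)$-adjoint. We have
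\begin{align*}
P_\vartheta G(\theta)-g(\vartheta)&=P_\vartheta(\Pi_\theta-\Pi_\vartheta)\cG(\theta)+2\bigl((J^\theta-J^\vartheta)P_\vartheta\bigr)^*(\cN^\theta-f)\\
&\quad+2(J^\vartheta P_\vartheta)^*(\cN^\theta-\cN^\vartheta),\\
\cL(\theta)-\cL(\vartheta)&=2\spro{\cN^\vartheta-f,\cN^\theta-\cN^\vartheta}+\norm{\cN^\theta-\cN^\vartheta}^2.
\end{align*}
The bounds on $\Omega_{2/\eps}$ show that \eqref{eq:tangent} and \eqref{eq:taylor} hold with $C(\eps^2+\eps^{A-2})$ in place of $\eps$ on the right. This proves (ii).
\end{proof}

From now on we fix $Z$, $\fn$, the strata, and $A$, and we put
\begin{equation}\label{eq:beta}
\beta=4(A+3)^{D+1}.
\end{equation}

\section{Descent property for approximate gradient flows}\label{sec:descent}

In this section we assume Setting~\ref{set:ann} and derive an energy inequality. We split a time interval into pieces whose two endpoints lie very close to the same stratum. On such a piece only the tangential part of $G$ matters, however often the path crosses the stratum.

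\begin{lemma}[Energy inequality on a short interval]\label{lem:descent}
There is $\eps_*>0$ with the following property. Let $R\ge1$, $B=C_0R^2$, and $0<\eps\le\min\{\eps_*,1/(2B)\}$. Let $0<s_1-s_0\le1$, and let $\theta\colon[s_0,s_1]\to\cM$ be measurable with
\[
\textstyle\abs{\theta_t}\le R-1\qquad\text{and}\qquad\abs[\big]{\theta_t-\theta_{s_0}+\int_{s_0}^tG(\theta_s)\,\d s}\le\eps^{(A+3)^{D+1}}
\]
for all $t$. Then there is a step function $\vartheta\colon[s_0,s_1]\to\cM$ with $\abs{\vartheta_t-\theta_t}\le\eps$ such that
\begin{align}
\cL(\theta_{s_1})&\le\cL(\theta_{s_0})-\textstyle\int_{s_0}^{s_1}\abs{g(\vartheta_t)}^2\,\d t+4B\eps,\label{eq:energy}\\
\textstyle\int_{s_0}^{s_1}\dist(0,\partial_{2\eps}(\theta_t))^2\,\d t&\le2\textstyle\int_{s_0}^{s_1}\abs{g(\vartheta_t)}^2\,\d t+12B^2\eps.\label{eq:stationary}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
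Put $\eps_0=\eps$, $\eps_{k+1}=\eps_k^{A+3}$, and $\delta_k=\eps_k^{A+1}$. The path $\bar\theta_t=\theta_{s_0}-\int_{s_0}^tG(\theta_s)\,\d s$ is $B$-Lipschitz and satisfies $\abs{\bar\theta_t-\theta_t}\le\eps_{D+1}$.

\emph{Step 1: The partition.} For $k=0,\dots,D$ we construct closed intervals of level $k$, on which $\dist(\bar\theta_t,\cM_{k-1})\ge2\eps_k$. The only interval of level $0$ is $[s_0,s_1]$. Cut the intervals of level $k$ at the points of $\delta_k\mathbb Z$ into blocks. In each block consider the compact set $T$ of times with $\dist(\bar\theta_t,\cM_k)\le2\eps_{k+1}$.

If $T$ is empty, the block becomes an interval of level $k+1$. Otherwise we call $[\min T,\max T]$ a \emph{piece} of level $k$, and the closures of the at most two remaining parts of the block become intervals of level $k+1$. Intervals of length zero are discarded. For $k=D$ the set $T$ is the whole block, so the pieces cover $[s_0,s_1]$ and have disjoint interiors.

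The numbers $n_k$ of blocks satisfy $n_0\le\delta_0^{-1}+2$ and $n_k\le2n_{k-1}+\delta_k^{-1}+1$. Hence $n_k\le2/\delta_k$ if $\eps_*$ is small.

\emph{Step 2: One piece.} Let $I=[s,s']$ be a piece of level $k$. Choose $\vartheta,\vartheta'\in\cM_k$ within distance $2\eps_{k+1}$ of $\bar\theta_s$ and $\bar\theta_{s'}$, respectively, and put $\vartheta_t=\vartheta$ on $I$. At a common endpoint of two pieces either value may be used. Then $\abs\vartheta\le R\le1/\eps_k$ and $\dist(\vartheta,\cM_{k-1})\ge\eps_k$. Moreover, $\vartheta'$ and all $\theta_t$, $t\in I$, lie within distance $B\delta_k+4\eps_{k+1}\le\eps_k^A$ of $\vartheta$. So Lemma~\ref{lem:strat} applies with $\eps_k$.

The displacement $\xi=\bar\theta_{s'}-\bar\theta_s=-\int_IG(\theta_t)\,\d t$ satisfies $\abs{\vartheta'-\vartheta-\xi}\le4\eps_{k+1}$ and $\abs\xi\le B\abs I$. Together with \eqref{eq:tangent} this gives
\[
\abs[\big]{P_\vartheta\xi+\abs Ig(\vartheta)}\le\eps\abs I,\qquad\eps_k\abs{\vartheta'-\vartheta}\le B\eps\abs I+4\eps_{k+1}.
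\]
Put $e_I=2B\eps\abs I+12B\eps_{k+1}$. Using \eqref{eq:taylor} for $\vartheta'$ and \eqref{eq:bounds}, we obtain
\begin{equation}\label{eq:displacement}
\abs[\big]{\xi+\abs Ig(\vartheta)}\le\eps\abs I+4\eps_{k+1}+\eps_k\abs{\vartheta'-\vartheta}\le e_I
\end{equation}
and
\begin{equation}\label{eq:piece}
\begin{split}
\cL(\bar\theta_{s'})-\cL(\bar\theta_s)&\le8B\eps_{k+1}+\spro{g(\vartheta),P_\vartheta\xi}+\eps_k\abs{\vartheta'-\vartheta}\\
&\le-\abs I\abs{g(\vartheta)}^2+e_I.
\end{split}
\end{equation}

\emph{Step 3: Summation.} Since $\eps_{k+1}/\delta_k=\eps_k^2$, we have $\sum_Ie_I\le2B\eps+24B\sum_k\eps_k^2\le3B\eps$. Summing \eqref{eq:piece} and replacing $\bar\theta_{s_1}$ by $\theta_{s_1}$ proves \eqref{eq:energy}.

For $t\in I$ the mean $-\xi/\abs I$ belongs to $\partial_{2\eps}(\theta_t)$. Both this mean and $g(\vartheta)$ have norm at most $B$. By \eqref{eq:displacement}, its squared norm is therefore at most $2\abs{g(\vartheta)}^2+4Be_I/\abs I$. Integration proves \eqref{eq:stationary}.
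\end{proof}

\begin{prop}[Convergence of the risk]\label{prop:risk}
Let $\theta$ be a $\beta$-approximate GF, with $\beta$ as in \eqref{eq:beta}. Then $\cL(\theta_t)$ converges to a finite limit and $\int_1^\infty\dist(0,\partial_{t^{-3}}(\theta_t))^2\,\d t<\infty$. Moreover, there are $m_0\in\N$ and a measurable path $\vartheta\colon[m_0,\infty)\to\cM$ such that
\begin{equation}\label{eq:shadow}
\textstyle\abs{\vartheta_t-\theta_t}=O(t^{-4})\qquad\text{and}\qquad\int_{m_0}^\infty\abs{g(\vartheta_t)}^2\,\d t<\infty.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
For large $m$, Lemma~\ref{lem:descent} applies on $[m,m+1]$ and on its subintervals with $R=O(\sqrt m)$, $B=O(m)$, and $\eps=m^{-4}$. The errors in \eqref{eq:energy} and \eqref{eq:stationary} are then $O(m^{-2})$. Since $\cL\ge0$, summation over $m$ shows that $\cL(\theta_m)$ converges and gives \eqref{eq:shadow}. It also gives the first integral bound, because $2m^{-4}\le(m+1)^{-3}$ for large $m$. For $t\in(m,m+1)$, applying \eqref{eq:energy} on $[m,t]$ and on $[t,m+1]$ yields $\cL(\theta_{m+1})-o(1)\le\cL(\theta_t)\le\cL(\theta_m)+o(1)$.
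\end{proof}

\section{Essential convergence for generic Lipschitz target functions}\label{sec:main}

We continue to assume Setting~\ref{set:ann}. By \eqref{eq:shadow}, we have $\abs{g(\vartheta_t)}=o(t^{-1/2})$ at most times, while $\abs{\vartheta_t}=O(t^{1/2})$. This suggests the following definition.

\begin{definition}\label{def:critical}
A pair $(c,u)\in\R\times L^2(\mu)$ is \emph{asymptotically critical} if there are $\vartheta_n\in\cM$ such that
\[
\cL(\vartheta_n)\to c,\qquad\cN^{\vartheta_n}\to u\text{ in }L^1(\mu),\qquad(1+\abs{\vartheta_n})\abs{g(\vartheta_n)}\to0.
\]
The target $f$ is \emph{regular} if there are at most countably many such pairs and no two of them have the same first component.
\end{definition}

\subsection{Critical realization functions at infinity}

We first turn asymptotic criticality into an ordinary first-order condition on $\cZ$. By $\d Z(\vartheta)$ we denote the derivative of $Z$ along the stratum which contains $\vartheta$.

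\begin{lemma}[First-order condition at infinity]\label{lem:conormal}
Let $\cC$ be the set of $(z,\xi)\in\cZ\times\R^\fz$ for which there are $\vartheta_n\in\cM$ and $\xi_n\in\R^\fz$ with
\[
Z(\vartheta_n)\to z,\qquad\xi_n\to\xi,\qquad(1+\abs{\vartheta_n})\abs{\d Z(\vartheta_n)^\top\xi_n}\to0.
\]
Then $\cZ$ has a finite partition into semialgebraic $C^2$-submanifolds $\Sigma$ such that $\xi\perp T_z\Sigma$ whenever $(z,\xi)\in\cC$ and $z\in\Sigma$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conormal}]
The set $\cC$ is semialgebraic. By induction on the dimension, it suffices to show that in every semialgebraic $C^2$-submanifold $\Sigma\subseteq\cZ$ the points at which the conclusion fails form a set of smaller dimension.

Suppose not. By semialgebraic choice there are a semialgebraic $C^1$-arc $z(s)\in\Sigma$ and a semialgebraic arc $\xi(s)$, $s\in(0,1)$, with $(z(s),\xi(s))\in\cC$ and $\spro{\xi(s),z'(s)}\ne0$ for all $s$. Choose $\vartheta=\vartheta(s,\tau)\in\cM$ and $\tilde\xi=\tilde\xi(s,\tau)$ semialgebraically such that
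\begin{equation}\label{eq:choice}
\abs{Z(\vartheta)-z(s)}+\abs{\tilde\xi-\xi(s)}+(1+\abs\vartheta)\abs{\d Z(\vartheta)^\top\tilde\xi}\le\tau.
\end{equation}
After restricting $s$ to a subinterval and $\tau$ to small values, $\vartheta$ stays in one stratum. Apply \ref{S2} to $\vartheta$ and then to $Z\circ\vartheta$. For $s$ in a further subinterval this gives $\abs{\partial_s\vartheta}\le C(1+\abs\vartheta)$ and $\partial_s(Z\circ\vartheta)\to z'(s)$ as $\tau\to0$. Hence \eqref{eq:choice} implies
\[
\spro{\xi(s),z'(s)}=\lim_{\tau\to0}\spro{\tilde\xi,\partial_s(Z\circ\vartheta)}=\lim_{\tau\to0}\spro{\d Z(\vartheta)^\top\tilde\xi,\partial_s\vartheta}=0,
\]
which is a contradiction.
\end{proof}

A Lipschitz target does not give enough derivatives to apply the Morse--Sard theorem to the risk. The next proof uses instead a locally Lipschitz map between spaces of equal dimension, for which the area formula suffices.

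\begin{prop}[Almost every Lipschitz target is regular]\label{prop:generic}
Let $f_0\colon K\to\R^{\ell_L}$ be Lipschitz continuous and let $n\ge\fn$. Then $f_0+q$ is regular for Lebesgue almost every $q\in\cP_n$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
\emph{Step 1: Moments.} Extend $f_0$ to a Lipschitz function on $\R^d$. Identify $\cP_n$ with $\R^e$ by means of a basis $\psi_1,\dots,\psi_e$, and consider the polynomial map $\bfm=(\Phi_{\psi_1},\dots,\Phi_{\psi_e})$. By Lemma~\ref{lem:coord}\ref{c4}, the vector $\bfm(z)$ determines $u^z$. Hence $\Phi_{f_0}=F\circ\bfm$ on $\cZ$ for a function $F$ on $\bfm(\cZ)$.

Choose a semialgebraic right inverse $\zeta\colon\bfm(\cZ)\to\cZ$ of $\bfm$. Partition $\bfm(\cZ)$ into finitely many semialgebraic $C^2$-submanifolds $\cY$ on which $\zeta$ is $C^2$ and takes values in one of the parts from Lemma~\ref{lem:coord}\ref{c3}. On each $\cY$, the function $F=\Phi_{f_0}\circ\zeta$ has a locally Lipschitz gradient $\nabla_\cY F$. Refine the partition of Lemma~\ref{lem:conormal} so that $\bfm$ maps each $\Sigma$ into a single $\cY$. The conclusion of that lemma persists under refinement.

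\emph{Step 2: Parametrization of the critical pairs.} Let $(c,u)$ be asymptotically critical for $f=f_0+q$, with a sequence $(\vartheta_j)$ as in Definition~\ref{def:critical}. By Lemma~\ref{lem:coord}\ref{c1} we may assume that $Z(\vartheta_j)\to z$, and then $u=u^z$. Put $\Psi=Q-2\Phi_f$. Since $\cL=\Psi\circ Z+\norm f^2$ on $\cM$, Lemma~\ref{lem:coord}\ref{c2} gives
\[
g(\vartheta_j)=\d Z(\vartheta_j)^\top\nabla\Psi(Z(\vartheta_j)),\qquad\nabla\Psi(Z(\vartheta_j))\to\nabla\Psi(z).
\]
Thus $(z,\nabla\Psi(z))\in\cC$. Let $z\in\Sigma$, $\chi=\bfm(z)\in\cY$, and $\eta=q+\nabla_\cY F(\chi)$. On $\Sigma$ we have $\Psi=Q-2F\circ\bfm-2\spro{q,\bfm}$, so Lemma~\ref{lem:conormal} yields
\begin{equation}\label{eq:firstorder}
\d Q=2\spro{\eta,\d\bfm}\qquad\text{on }T_z\Sigma.
\end{equation}

For each $\Sigma$ consider the set of all triples $(\chi,\eta,Q)=(\bfm(z),\eta,Q(z))\in\R^{2e+1}$, where $z\in\Sigma$ and $\eta\in\R^e$ satisfy \eqref{eq:firstorder}. This set is semialgebraic and does not depend on $q$. Choose $z$ semialgebraically as a function of the triple, and decompose the set into $C^2$-cells on which this choice is $C^2$.

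By \eqref{eq:firstorder}, the form $\d Q-2\spro{\eta,\d\chi}$ vanishes on each cell. Taking the exterior derivative shows that $\sum_i\d\eta_i\wedge\d\chi_i$ vanishes there too. Every tangent space of a cell therefore projects injectively onto an isotropic subspace of $\R^{2e}$. So all cells have dimension at most $e$.

On each cell define the locally Lipschitz functions
\[
\mathbf q=\eta-\nabla_\cY F(\chi),\qquad\mathbf c=Q-2F(\chi)-2\spro{\mathbf q,\chi}.
\]
We have shown that every asymptotically critical pair $(c,u)$ for $f_0+q$ comes from a point of one of these finitely many cells. At that point $\mathbf q=q$ and $\mathbf c=c-\norm{f_0+q}^2$, and $\chi$ determines $u$. Moreover, almost everywhere on each cell,
\begin{equation}\label{eq:envelope}
\d\mathbf c=2\spro{\eta-\nabla_\cY F(\chi)-\mathbf q,\d\chi}-2\spro{\chi,\d\mathbf q}=-2\spro{\chi,\d\mathbf q}.
\end{equation}

\emph{Step 3: The null set.} Cells of dimension less than $e$ have null images under $\mathbf q$. On a cell of dimension $e$ we use the area formula and the decomposition of Lipschitz maps in \cite[3.2.2 and 3.2.3]{Fed}. After removing a set with null image, the cell is a countable union of Borel sets $U_i$ with the following properties: $\mathbf q|_{U_i}$ is injective with Lipschitz inverse, and at every point of $U_i$ the functions $\mathbf q$ and $\mathbf c$ are differentiable and satisfy \eqref{eq:envelope}.

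Enumerate these sets for all cells together. On $\mathbf q(U_i)$ define $c_i=\mathbf c\circ(\mathbf q|_{U_i})^{-1}$ and $\chi_i=\chi\circ(\mathbf q|_{U_i})^{-1}$. For $q$ outside a null set, every asymptotically critical pair is determined by one of the countably many pairs $(c_i(q),\chi_i(q))$. By \eqref{eq:envelope},
\[
c_i(q')-c_i(q)=-2\spro{\chi_i(q),q'-q}+o(\abs{q'-q})\qquad\text{as }q'\to q\text{ in }\mathbf q(U_i).
\]
Hence $\chi_i(q)=\chi_j(q)$ whenever $q$ belongs to the set $\{c_i=c_j\}$ and is a Lebesgue density point of it. Discarding the other points of these countably many sets removes a null set. For all remaining $q$ the target $f_0+q$ is regular.
\end{proof}

\subsection{Proof of the main convergence result}

We first treat approximate GFs. The following statement applies in particular to every solution of the normalized GF equation.

\begin{prop}[Essential convergence of approximate GFs]\label{prop:flow}
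Let $f$ be regular, let $\theta$ be a $\beta$-approximate GF with $\beta$ as in \eqref{eq:beta}, and let $c=\lim_{t\to\infty}\cL(\theta_t)$. Then there is a unique $u$ for which $(c,u)$ is asymptotically critical. It is piecewise affine and satisfies $\norm{u-f}^2\le c$. Moreover, the following hold.
\begin{enumerate}
\item There is a measurable set $E\subseteq[1,\infty)$ with $\int_E\d t/t<\infty$ such that $\cN^{\theta_t}\to u$ in $L^r(\mu)$ for all $r\in[1,2)$ as $t\to\infty$ outside $E$.
\item If $\theta$ is bounded, then $u$ is the realization of a generalized critical point, and $\cN^{\theta_t}\to u$ uniformly on $\supp\mu$ as $t\to\infty$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Let $\vartheta$ be the path from Proposition~\ref{prop:risk}. Since $\abs{\theta_t}=O(\sqrt t)$, the bounds on $\Omega_R$ and \eqref{eq:shadow} show that $\cL(\vartheta_t)\to c$ and that $\cN^{\vartheta_t}-\cN^{\theta_t}\to0$ uniformly on $K$. Put
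\[
\textstyle T(t)=\int_t^\infty\bigl(\abs{g(\vartheta_s)}^2+s^{-2}\bigr)\,\d s,\qquad E=\bigl\{t\ge m_0\colon t\abs{g(\vartheta_t)}^2>\sqrt{T(t)}\bigr\}.
\]
Then $\int_E\d t/t\le\int_{m_0}^\infty(-T')T^{-1/2}\,\d t<\infty$. In particular, the complement of $E$ is unbounded. Outside $E$ we have $(1+\abs{\vartheta_t})\abs{g(\vartheta_t)}\le CT(t)^{1/4}\to0$.

Consider any sequence $s_j\to\infty$ with $(1+\abs{\vartheta_{s_j}})\abs{g(\vartheta_{s_j})}\to0$. By Lemma~\ref{lem:coord}\ref{c1}, every subsequence has a further subsequence along which $Z(\vartheta_{s_j})$ converges to some $z$ and the realizations converge to $u^z$ in $L^r(\mu)$ for all $r<2$. The pair $(c,u^z)$ is asymptotically critical, and $\norm{u^z-f}^2\le c$ by Fatou's lemma. Regularity implies that $u^z$ is always the same function $u$. Hence $\cN^{\theta_{s_j}}\to u$. This proves the first assertions and (i).

Now let $\theta$ be bounded. For large $t$, the definition of $T$ provides a time $t'\in[t,t+\sqrt{T(t)}]$ with $\abs{g(\vartheta_{t'})}^2\le\sqrt{T(t)}$. The preceding paragraph gives $\cN^{\theta_{t'}}\to u$ in $L^1(\mu)$, and \eqref{eq:approx} gives $\theta_{t'}-\theta_t\to0$. Therefore $\cN^{\theta_t}\to u$ in $L^1(\mu)$. These functions are uniformly bounded and uniformly Lipschitz on $K$, so the convergence is uniform on $\supp\mu$.

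Finally, Proposition~\ref{prop:risk} provides times $s_j\to\infty$ with $\dist(0,\partial_{s_j^{-3}}(\theta_{s_j}))\to0$, and we may assume that $\theta_{s_j}\to\theta_*$. For every $\rho>0$ the closed set $\partial_\rho(\theta_*)$ contains $\partial_{s_j^{-3}}(\theta_{s_j})$ for large $j$, and hence contains $0$. So $\theta_*$ is a generalized critical point, and $u=\cN^{\theta_*}$.
\end{proof}

\begin{theorem}[Essential convergence of normalized SGD]\label{thm:main}
For every architecture and input distribution as in Setting~\ref{set:ann} there are $\nu\in(0,\infty)$ and $\fn\in\N$ with the following property. Assume Setting~\ref{set:sgd} and
\begin{equation}\label{eq:rates}
\textstyle\sum_n\gamma_n=\infty,\qquad\sup_n\gamma_nt_{n+1}^\nu<\infty.
\end{equation}
Then the following hold.
\begin{enumerate}
\item Almost surely, $c=\lim_{n\to\infty}\cL(\Theta_n)$ exists in $\R$ and
\[
\textstyle\sum_{n\ge1}\gamma_n\dist(0,\partial_{t_n^{-3}}(\Theta_n))^2<\infty.
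\]
\item For every Lipschitz continuous $f_0\colon K\to\R^{\ell_L}$ and Lebesgue almost every $q\in\cP_\fn$, the target $f_0+q$ is regular in the sense of Definition~\ref{def:critical}.
\item Let $f$ be regular. Then there are a countable set $\mathcal V\subseteq\R$ and piecewise affine functions $u_v$, $v\in\mathcal V$, which depend only on the architecture, $\mu$, and $f$, such that the following holds almost surely. We have $c\in\mathcal V$, and there is a set $E\subseteq\N$ with $\sum_{n\in E}\gamma_n/t_{n+1}<\infty$ such that for all $r\in[1,2)$
\begin{equation}\label{eq:main}
\lim_{n\to\infty,\ n\notin E}\norm{\cN^{\Theta_n}-u_c}_{L^r(\mu)}=0,\qquad
\lim_{n\to\infty}\frac1{t_n}\sum_{j<n}\gamma_j\norm{\cN^{\Theta_j}-u_c}_{L^r(\mu)}=0.
\end{equation}
\item Let $f$ be regular. Almost surely on the event $\{\sup_n\abs{\Theta_n}<\infty\}$, the function $u_c$ is the realization of a generalized critical point, and $\cN^{\Theta_n}\to u_c$ uniformly on $\supp\mu$.
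\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu=2\beta+4$ with $\beta$ from \eqref{eq:beta}, and let $\fn$ be as in Lemma~\ref{lem:coord}. By Lemma~\ref{lem:approx}, the piecewise constant interpolation of $(\Theta_n)$ is almost surely a $\beta$-approximate GF. Item (i) follows from Proposition~\ref{prop:risk}, because $\partial_{t^{-3}}(\Theta_n)\subseteq\partial_{t_n^{-3}}(\Theta_n)$ for $t\ge t_n$. Item (ii) is Proposition~\ref{prop:generic}.

For (iii), let $(v,u_v)$, $v\in\mathcal V$, be the asymptotically critical pairs. The functions $u_v$ are piecewise affine by Lemma~\ref{lem:coord}\ref{c1}. Proposition~\ref{prop:flow} shows that $c\in\mathcal V$ and provides an exceptional set $E'$ of times. Let $E$ consist of those $n$ for which $[t_n,t_{n+1})\subseteq E'$. Then $\sum_{n\in E}\gamma_n/t_{n+1}\le\int_{E'}\d t/t<\infty$, and the first limit in \eqref{eq:main} holds. Kronecker's lemma gives $t_n^{-1}\sum_{j\in E,\,j<n}\gamma_j\to0$. Since $\sup_n\norm{\cN^{\Theta_n}}<\infty$ by (i), the second limit follows. Item (iv) is Proposition~\ref{prop:flow}(ii).
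\end{proof}

\begin{remark}[Learning rates]
The rates $\gamma_n=\gamma_0(n+1)^{-\alpha}$ satisfy \eqref{eq:rates} for all $\gamma_0>0$ and $\alpha\in[\alpha_0,1]$, where $\alpha_0=\nu/(\nu+1)$. If $\alpha<1$, then $\gamma_n/t_{n+1}$ is of order $1/n$. So $\sum_{n\in E}1/n<\infty$, the set $E$ has density zero, and \eqref{eq:intro} follows. The choice $\alpha=1$ is admissible for every architecture and gives $\sum_{n\in E,\,n\ge2}1/(n\log n)<\infty$.
\end{remark}

\begin{remark}[Finite training sets]
Theorem~\ref{thm:main} also holds if $\mu$ is supported on finitely many points $x_1,\dots,x_J$. Only two changes are needed. In Lemma~\ref{lem:coord} take $Z(\theta)=(\norm{\cN^\theta}^2,\cN^\theta(x_1),\dots,\cN^\theta(x_J))$. Then every $\Phi_\psi$ is linear, and item \ref{c4} follows from polynomial interpolation. In Step~1 of the proof of Lemma~\ref{lem:strat}, obtain \eqref{eq:alternative} by removing from $S$ the relative boundaries of the zero sets of the functions $\pi_i^\sigma(\cdot,x_j)$. Evaluation at the data points maps $\cP_\fn$ linearly onto the space of label vectors. Items (iii) and (iv) of the theorem therefore hold for Lebesgue almost every choice of $f(x_1),\dots,f(x_J)$.
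\end{remark}

\end{document}
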